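# AN ELEMENTARY PROOF OF THE DIACONIS–FREEDMAN PROJECTION THEOREM

Claude

*Autonomous unpublished manuscript*

Suppose most vectors in a high-dimensional data set have about the same length, and most pairs are nearly orthogonal. Diaconis and Freedman showed that most projections are then close to Gaussian. A short proof is given under the original hypotheses, using symmetry about an axis. It needs no characteristic functions and no normal approximation to the random direction.

*AMS subject classifications.* Primary 60F99; secondary 60D05.
*Key words and phrases.* Projection pursuit, random projections, orthogonal invariance, empirical distributions.

**1. Introduction.** Projection pursuit searches a data set for low-dimensional views that look far from normal; see Huber (1985). Diaconis and Freedman (1984) supplied a reason for this strategy: under two geometric conditions on the data, a view chosen at random looks normal. Related theorems are due to Sudakov (1978) and von Weizsäcker (1997).

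The original proof replaces the random direction by a Gaussian vector and computes two moments of the empirical characteristic function. It ends with a continuity theorem for random measures. The simplest later proof known to me is that of Dümbgen and Del Conte-Zerial (2013). They also pass to a Gaussian vector, show that the projections of two randomly sampled data points converge jointly in law, and apply a device of Hoeffding (1952). Under moment conditions, rates have been obtained by Meckes (2009), using Stein's method and concentration of measure, and by Bobkov, Chistyakov and Götze (2018), using Fourier analysis and the Poincaré inequality. For isotropic log-concave distributions, Klartag (2026) gets the optimal rate from exact identities comparing the distribution with a high-dimensional Gaussian.

This note derives the theorem from one elementary inequality, Lemma 2.1. The idea is to take one data point as an axis. By symmetry, the quantity to be estimated is constant on the equator of the sphere on which the data concentrate. Most of the other data points lie near that equator. So does a Gaussian vector, for which the quantity averages to exactly zero. Hence the constant is small, and the theorem follows.

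Here is the setting. The data are fixed points $x_1,\dots,x_n$ of $\mathbb R^p$. The points, $n$ and $p$ all vary with an index $\nu$, and $n,p\to\infty$ as $\nu\to\infty$. The hypotheses are that for some $\sigma^2\in(0,\infty)$ and every $\varepsilon>0$,

$$
A_\nu(\varepsilon)=\frac1n\,\mathrm{card}\{j:\ |\,\|x_j\|^2-\sigma^2p\,|>\varepsilon p\}\to0, \tag{1.1}
$$

$$
B_\nu(\varepsilon)=\frac1{n^2}\,\mathrm{card}\{(j,k):\ |x_j\cdot x_k|>\varepsilon p\}\to0. \tag{1.2}
$$

Choose $\gamma$ uniformly from the unit sphere of $\mathbb R^p$, and write $\theta_\nu$ for the empirical distribution of $\gamma\cdot x_1,\dots,\gamma\cdot x_n$. Say that $\theta_\nu\to\theta$ *weakly in probability* if $\int g\,d\theta_\nu\to\int g\,d\theta$ in probability for each bounded continuous $g$. Equivalently, each weak neighborhood of $\theta$ contains $\theta_\nu$ with probability tending to 1.

THEOREM 1.1 (Diaconis and Freedman). *If* (1.1) *and* (1.2) *hold, then $\theta_\nu\to N(0,\sigma^2)$ weakly in probability.*

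A companion result covers standardized projections. It requires one more hypothesis:

$$
\frac1{np}\sum_{j=1}^n\|x_j\|^2\to\sigma^2. \tag{1.3}
$$

Write $a_\nu$, $t_\nu^2$ and $s_\nu^2$ for the mean, second moment and variance of $\theta_\nu$. Let $\theta_\nu^0$, $\theta_\nu^1$ and $\theta_\nu^2$ be the empirical distributions of

$$
\gamma\cdot x_j-a_\nu,\qquad \gamma\cdot x_j/t_\nu,\qquad (\gamma\cdot x_j-a_\nu)/s_\nu,
$$

respectively, with any convention when a denominator vanishes. Put $\bar x=(1/n)\sum_jx_j$.

THEOREM 1.2 (Diaconis and Freedman).

(a) *If* (1.1–1.3) *hold, then $t_\nu^2\to\sigma^2$ in probability, and $\theta_\nu^1\to N(0,1)$ weakly in probability.*

(b) *If* (1.1–1.3) *hold for the points $x_j-\bar x$, then $s_\nu^2\to\sigma^2$ in probability, while $\theta_\nu^0\to N(0,\sigma^2)$ and $\theta_\nu^2\to N(0,1)$ weakly in probability.*

REMARK. In place of (1.2), the original statement of Theorem 1.2 assumes $(np)^{-2}\sum_{jk}(x_j\cdot x_k)^2\to0$. That implies (1.2) by Chebyshev's inequality, so the original statement is covered.

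Both theorems are proved in Section 2. Section 3 compares the argument with earlier ones and extends it to projections of any fixed dimension.

**2. Proofs of the theorems.** Divide the data by $\sigma$, so that $\sigma=1$, and suppose $p\ge2$. Write $N$ for the standard normal law. Call $f:\mathbb R\to\mathbb R$ a *test function* if

$$
|f|\le1,\qquad |f(s)-f(t)|\le|s-t|,\qquad \int f\,dN=0.
$$

Two facts about $\gamma$ will be used. Its law is invariant under orthogonal maps. Also, $E(\gamma\cdot v)^2=\|v\|^2/p$, because the squared coordinates of $\gamma$ in any orthonormal basis have equal means and add up to 1.

LEMMA 2.1. *Let $f$ be a test function, and fix $x\ne0$ in $\mathbb R^p$. For $y\in\mathbb R^p$, put*

$$
h(y)=E\{f(\gamma\cdot x)f(\gamma\cdot y)\},\qquad
\delta(y)=\left|\frac{\|y\|^2}{p}-1\right|+\frac{2|x\cdot y|}{\|x\|\sqrt p}.
$$

*Then $|h(y)|\le\delta(y)+4/\sqrt p$.*

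PROOF. Consider the equator $Q=\{q:\ q\cdot x=0,\ \|q\|=\sqrt p\}$. Any two points of $Q$ are exchanged by a reflection that fixes $x$. So $h$ takes a constant value $c$ on $Q$.

To reach $Q$ from $y$, remove the component along $x$, whose length is $a=|x\cdot y|/\|x\|$. Then move radially, a distance of at most $a+|\,\|y\|-\sqrt p\,|$. Since $|r-1|\le|r^2-1|$ for $r\ge0$, the resulting point $q\in Q$ satisfies $\|y-q\|\le\delta(y)\sqrt p$. Thus

$$
|h(y)-c|=|h(y)-h(q)|\le E|\gamma\cdot(y-q)|\le\|y-q\|/\sqrt p\le\delta(y). \tag{2.1}
$$

Now let $Z$ be $N(0,I_p)$, independent of $\gamma$. Given $\gamma$, the variable $\gamma\cdot Z$ has law $N$, so $E\,h(Z)=0$. Put $y=Z$ in (2.1) and average:

$$
|c|\le E\,\delta(Z)\le(\sqrt2+2)/\sqrt p\le 4/\sqrt p.
$$

The middle inequality holds because $\|Z\|^2/p$ has mean 1 and variance $2/p$, while $x\cdot Z/\|x\|$ has law $N$. Combine this bound with (2.1). □

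PROOF OF THEOREM 1.1. For a test function $f$,

$$
E\Big(\int f\,d\theta_\nu\Big)^2=\frac1{n^2}\sum_{j,k}E\{f(\gamma\cdot x_j)f(\gamma\cdot x_k)\}. \tag{2.2}
$$

Fix $0<\varepsilon\le\frac12$. Except for a fraction at most $2A_\nu(\varepsilon)+B_\nu(\varepsilon)$ of the pairs $(j,k)$, both $\|x_j\|^2$ and $\|x_k\|^2$ are within $\varepsilon p$ of $p$, and $|x_j\cdot x_k|\le\varepsilon p$. For such a pair $\|x_j\|\ge\sqrt p/2$, so Lemma 2.1 bounds the summand by $5\varepsilon+4/\sqrt p$. The exceptional summands are at most 1. Therefore

$$
E\Big(\int f\,d\theta_\nu\Big)^2\le5\varepsilon+4/\sqrt p+2A_\nu(\varepsilon)+B_\nu(\varepsilon). \tag{2.3}
$$

Let $\nu\to\infty$ and then $\varepsilon\to0$. This shows that $\int f\,d\theta_\nu\to0$ in probability.

The passage to other integrands is the usual one. A bounded Lipschitz function is a constant plus a multiple of a test function. A bounded continuous $g$ is the increasing limit of the bounded Lipschitz functions $\inf_s\{g(s)+L|s-t|\}$ as $L\to\infty$, and likewise for $-g$. So $g$ lies between two bounded Lipschitz functions whose $N$-integrals are as close as desired. Hence $\int g\,d\theta_\nu\to\int g\,dN$ in probability. □

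Theorem 1.2 now follows by an argument in the manner of Scheffé (1947), with no need to compute the variance of $t_\nu^2$.

PROOF OF THEOREM 1.2. For (a), fix $M>0$ and set

$$
U_\nu=\int\min(u^2,M)\,\theta_\nu(du),\qquad m=\int\min(u^2,M)\,N(du).
$$

By Theorem 1.1, $U_\nu\to m$ in probability, and so in mean because $0\le U_\nu\le M$. Moreover, $U_\nu\le t_\nu^2$, and $E\,t_\nu^2=(1/np)\sum_j\|x_j\|^2\to1$ by (1.3). Consequently,

$$
E|t_\nu^2-1|\le E(t_\nu^2-U_\nu)+E|U_\nu-1|\to2(1-m).
$$

The limit tends to 0 as $M\to\infty$, so $t_\nu^2\to1$ in probability.

If $g$ is bounded with Lipschitz constant $L$, then on the event $t_\nu>0$, whose probability tends to 1,

$$
\Big|\int g\,d\theta_\nu^1-\int g\,d\theta_\nu\Big|\le L\Big|\frac1{t_\nu}-1\Big|\,\frac1n\sum_j|\gamma\cdot x_j|\le L|1-t_\nu|.
$$

Thus $\theta_\nu^1$ has the same limit as $\theta_\nu$.

For (b), note that $\gamma\cdot x_j-a_\nu=\gamma\cdot(x_j-\bar x)$, and apply Theorem 1.1 and part (a) to the centered points. □

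**3. Final remarks.** The first three remarks identify what is borrowed and what has been removed. The last gives the extension to higher dimensions.

REMARK 1. Expanding a square as in (2.2) is the first step of Hoeffding's (1952) device. It appears in Diaconis and Freedman (1984) and in Dümbgen and Del Conte-Zerial (2013). Wee and Tatikonda (2023) also combine independent copies with bounded Lipschitz functions.

The closest precedent for the use of $Z$ is Klartag (2026, Lemma 2.1). He exploits the exact normality of every projection of $N(0,I_p)$, together with spherical averaging of the kernel $|s-t|$. That kernel is unbounded, whereas (1.1) and (1.2) allow $o(n)$ data points of arbitrary size.

What appears to be new here is to find the value of $h$ on the equator from the single equation $E\,h(Z)=0$.

REMARK 2. Starting from (2.2), the proof of Dümbgen and Del Conte-Zerial makes three further moves:

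- It represents $\gamma$ as a normalized Gaussian vector and removes the normalization by Slutsky's lemma.
- It identifies the conditional law of two projections as bivariate normal, with a random covariance matrix.
- It passes to the weak limit in this mixture of bivariate normals.

Lemma 2.1 replaces all three by a reflection, the triangle inequality and the variance of a chi-square variable. The distribution of a projection $\gamma\cdot x$ is never computed or approximated, nor is the joint distribution of two projections. The outcome is the explicit bound (2.3), valid for each fixed data set. Their paper also treats scale mixtures and proves a converse; neither is attempted here. No claim is made that (2.3) is sharp.

REMARK 3. Diaconis and Freedman prove Theorem 1.2 by calculating mixed fourth moments of Gaussian projections (their Lemmas 2.3 and 2.4). The proof above shows that these calculations can be dropped.

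REMARK 4. Fix $d$, and let $\Gamma$ be uniform among the $p\times d$ matrices with orthonormal columns. Define test functions on $\mathbb R^d$ as before, with $N(0,I_d)$ in place of $N$. The law of $\Gamma$ is invariant under orthogonal maps of $\mathbb R^p$, and $E\|\Gamma^Tv\|^2=d\|v\|^2/p$. Given $\Gamma$, the vector $\Gamma^TZ$ is $N(0,I_d)$. So the proof of Lemma 2.1 applies with $\Gamma^Ty$ in place of $\gamma\cdot y$, and the bound is multiplied by $\sqrt d$. The rest of the proof of Theorem 1.1 is unchanged. Under (1.1) and (1.2), then, the empirical distribution of $\Gamma^Tx_1,\dots,\Gamma^Tx_n$ tends to $N(0,\sigma^2I_d)$ weakly in probability. The case $d=2$ is Proposition 5.2 of Diaconis and Freedman (1984).
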